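# Near-Optimal Truthful-in-Expectation Distributed Double Auctions for Device-to-Device Resource Trading

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a device-to-device (D2D) market, users trade resources only with their wireless neighbors, and each user privately knows her unit value or cost and her quantity. Gao, Courcoubetis and Duan gave a distributed double auction for this market that guarantees half of the optimal social welfare and is Bayesian incentive compatible. Their bound on its running time grows with the market. We give a randomized distributed double auction that obtains a $1-\varepsilon$ fraction of the optimal welfare in expectation on every instance. Declaring both private parameters truthfully maximizes a user's expected utility, whatever the others declare. Suppose that values and costs are integers up to $W$, quantities are integers up to $Q$, and each user has at most $\Delta$ neighbors. Then the allocation and all prices are computed with short messages in $O(\varepsilon^{-2}\log^5(\Delta WQ/\varepsilon))$ communication rounds, independently of the number of users. As in the earlier model, devices follow the protocol, sellers cannot overstate their supply, and a subscription fee balances the budget ex ante. Only this fee uses a prior distribution, and apart from it a truthful user never has negative utility.

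## 1 INTRODUCTION

### 1.1 Background and Motivation

A mobile user with spare data allowance, energy or computing capacity can sell it to a nearby user over a direct link. When many users trade in this way, collecting all bids at one controller becomes the bottleneck. We would like each trade and each price to be settled by a short local exchange. The resulting allocation should be efficient, and no user should profit from misreporting.

Gao, Courcoubetis and Duan [10] formulated this problem and combined a distributed greedy allocation with a price correction scheme. Their allocation has approximation ratio $1/2$, and its number of iterations is bounded by the total quantity in the market. Their corrections are computed from the distributions of the users' types and of the network, and make truthful reporting a Bayesian Nash equilibrium. Later work [11] shows that greedy matching does much better on average in several classes of networks, but the worst-case ratio remains $1/2$.

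Without incentives, near-optimal matchings can be computed quickly. See [2] for weighted bipartite matching, and [7] for an $O(\varepsilon^{-1}\log\Delta)$-round algorithm for unweighted fractional matching in graphs of maximum degree $\Delta$. Even a constant-factor approximation needs $\Omega(\log\Delta/\log\log\Delta)$ rounds [15]. These algorithms come with no incentive guarantees. Among local mechanisms, Hassidim, Mansour and Vardi [12] obtain a truthful $1/2$-approximation for unit-demand buyers in the local computation model. Hirvonen and Ranjbaran [13] design truthful distributed mechanisms for several single-parameter graph problems. They ask for mechanisms whose running time is sublinear in $\Delta$, and for ways to compute payments with short messages.

One could also cut the network into random low-diameter clusters [16] and run the Vickrey-Clarke-Groves mechanism in each cluster. With $n$ users, however, the clusters have radius of order $\varepsilon^{-1}\log n$, and all bids in a cluster are gathered at one node. In an expander, some cluster contains a constant fraction of the market. To our knowledge, no earlier mechanism for this market is both truthful and near-optimal in a number of rounds independent of $n$.

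### 1.2 Our Solution and Contributions

We keep the market of [10]. Values and costs are integers in $\{0,\dots,W\}$, quantities are integers in $\{1,\dots,Q\}$, devices follow the protocol, and sellers cannot overstate their supply. Our mechanism again consists of an allocation algorithm and a pricing mechanism.

The allocation algorithm first finds a fractional allocation in a smoothed market. Each link is smoothed at the scale of its own gain from trade, and each seller withholds a small part of her supply. Price adjustment then becomes a contraction whose rate depends only logarithmically on $\Delta$, $W$ and $Q$. Buyers need different treatment, because a buyer who expects to receive slightly less than she asks for will ask for more. We therefore let prices descend, so that a declared demand has no effect until it is met, and is met exactly from then on. For the same reason, our rounding to integers removes whole buyers at random and never discards single units from a buyer who stays.

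The pricing mechanism occasionally replaces a user's bid by a less competitive one and then pays her a correction. This one random step turns approximate monotonicity into exact monotonicity, and it yields the exact truthful payments without further communication.

Our main contributions, stated in Theorem 1, are:

- **Efficiency.** The guarantee rises from $1/2$ to $1-\varepsilon$, in expectation over the mechanism's coins, on every instance.
- **Incentives.** Truthful reporting of both parameters becomes a dominant strategy for risk-neutral users. This includes buyers who could overstate their demand. The allocation and prices use no prior. Individual rationality, ex-ante budget balance through a subscription fee, and long-term participation are retained.
- **Complexity.** The mechanism takes $O(\varepsilon^{-2}\log^5(\Delta WQ/\varepsilon))$ rounds with short messages. For this market, and for truthfulness in expectation, it has both features asked for in [13].

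Several ingredients have antecedents. The price adjustment is related to proportional allocation [1] and to Sinkhorn scaling, where softening the marginal constraints is known to give a contraction [6]. Its monotonicity is of the kind used by Kelso and Crawford [14]. Rounding along alternating paths and cycles follows [8, 9], and [7] shortens such paths by deleting random edges. Restoring monotonicity by random drops appears in [3]. Our corrections are a discrete version of the implicit payments of Babaioff, Kleinberg and Slivkins [4], which realize Myerson's formula [17]. What we add is a smoothing that contracts at all value scales, and an allocation and rounding that remain truthful for private quantities.

We keep the subscription fee because efficiency conflicts with budget balance when users may opt out after learning their types [18]. Without a fee, half of the optimal gains from trade is the best worst-case guarantee even for centralized Bayesian mechanisms; see [5] and the references there.

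Section 2 gives the model and the main theorem. Section 3 presents the allocation algorithm and Section 4 the pricing mechanism. Section 5 establishes the economic properties, Section 6 gives a variant with bounded prices, and Section 7 concludes. The longer proofs are in the appendices.

## 2 SYSTEM MODEL

### 2.1 Problem Description

In one trading period the market is a simple bipartite graph on buyers $\mathcal M$ and sellers $\mathcal N$, with $n$ users and maximum degree at most $\Delta$. Buyer $i$ has demand $\alpha_i$ and unit value $v_i$. Seller $j$ has supply $\beta_j$ and unit cost $c_j$. We assume $\alpha_i,\beta_j\in\{1,\dots,Q\}$ and $v_i,c_j\in\{0,\dots,W\}$, where $\Delta,W,Q$ are publicly known positive integers. Sums over $i$ or $j$ at a user range over her neighbors. With $w_{ij}=v_i-c_j$, the optimal social welfare $\mathrm{OPT}$ is the value of

$$
\mathcal P_1:\quad \max \sum_{(i,j)} w_{ij}f_{ij}\quad\text{s.t.}\quad \sum_j f_{ij}\le\alpha_i,\quad \sum_i f_{ij}\le\beta_j,\quad f_{ij}\in\{0,1,2,\dots\}.
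$$

An edge is *active* if $w_{ij}\ge1$.

A buyer who receives $N$ units has utility $v_i\min\{\alpha_i,N\}$ minus her payment. A seller who delivers $N\le\beta_j$ units has utility equal to her receipts minus $c_jN$. A buyer may declare any $(\hat\alpha_i,\hat v_i)$ in the above ranges. A seller may declare any $(\hat\beta_j,\hat c_j)$ with $\hat\beta_j\le\beta_j$, as in [10, Section 4.1].

Only the declarations are strategic: the devices execute the protocol, including its coin flips, as specified. They have distinct $O(\log n)$-bit identifiers and independent random coins. In each synchronous *round*, a device may send one message to each neighbor.

### 2.2 Distributed Double Auction Mechanism

We require the following properties. Property (E1) strengthens the Bayesian requirement of [10].

- **(E1) Incentive compatibility.** For every graph and all declarations of the others, a user maximizes her expected utility by declaring both parameters truthfully. The expectation is over the mechanism's coins only.
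- **(E2) Individual rationality.** A truthful user has non-negative utility from trading for every outcome of the coins.
- **(E3) Ex-ante budget balance.** With subscription fees included, the platform has no expected deficit.
- **(E4) Long-term participation.** Each user's expected utility is non-negative after her fee is deducted.

The expectations in (E3) and (E4) are also over a distribution of markets with truthful users. This distribution may be arbitrary.

**Theorem 1.** *Consider the model of Section 2.1. Let $0<\varepsilon\le1/2$ and $\Lambda=\log_2(\Delta WQ/\varepsilon)$. There is a randomized distributed double auction, whose allocation and prices use no prior, such that:*

1. *It computes the allocation and all prices in $O(\varepsilon^{-2}\Lambda^5)$ rounds, with messages of $O(\log n+\Lambda)$ bits.*
2. *Its allocation is always integral and respects the declared quantities. Under truthful declarations, its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$ on every instance.*
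3. *It satisfies (E1) and (E2). For every distribution of markets, there are subscription fees with which it also satisfies (E3) and (E4).*

The mechanism runs in three steps. First, each device randomly decides whether, and with which bid, its user enters the market (Section 4.1). Second, Algorithms 1 and 2 compute an allocation among the users who entered (Section 3). Third, each device computes its user's unit price (Section 4.2).

From now on $1/\varepsilon$ is an integer that is at least $20$, and we prove the ratio $1-11\varepsilon$. Rescaling $\varepsilon$ gives the theorem.

## 3 DISTRIBUTED ALLOCATION ALGORITHM

In this section $(\alpha_i,v_i)$ and $(\beta_j,c_j)$ denote the inputs of the algorithm, whether truthful or not.

### 3.1 Fractional Allocation by Descending Prices

The smoothed market uses the parameters

$$
\tau=\frac{\varepsilon}{4\Delta W^2},\qquad k=\Big\lceil\frac1\varepsilon\ln\frac Q\tau\Big\rceil,\qquad L=1+\lceil\log_2W\rceil,\qquad \gamma=\frac{\varepsilon}{16kL}.
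$$

Buyer $i$ claims a margin $u_i\ge0$ per unit, and seller $j$ claims a margin $\pi_j\ge0$. Edge $(i,j)$ then carries the amount $\phi(w_{ij},u_i+\pi_j)$, where

$$
\phi(w,s)=\tau w\big(1+(w/s)^k\big)\ \text{ for }w\ge1,\qquad \phi(w,s)=0\ \text{ for }w\le0. \tag{1}
$$

For $w\ge 1$ we set $\phi(w,0)=\infty$. A seller with margin $\pi$ offers the following fraction of her supply:

$$
\sigma(\pi)=(1-2\varepsilon)\min\{1,\pi/\varepsilon\}+\frac\varepsilon L\sum_{\ell=0}^{L-1}\min\{1,\pi/2^\ell\}. \tag{2}
$$

The second term keeps her offer responsive to her margin at every scale up to $W$.

We next fix the precision. Let $h=2^{-b}$ be the largest power of two that is at most $\varepsilon\tau/(14WQ)$, and put

$$
\chi=\frac h\tau\le\frac{\varepsilon}{14WQ},\qquad \delta=\frac h{6WQ},\qquad \xi=\frac{\gamma h}{4\Delta WQ},\qquad T=\Big\lceil\frac1\gamma\ln\frac{8kW}\xi\Big\rceil .
$$

Let $\eta$ be the largest power of two that is at most $\gamma\xi/(20k)$. Then $\delta,\xi\le\chi$. Both $b$ and $\log(1/\eta)$ are $O(\Lambda)$, and $T=O(\varepsilon^{-2}\Lambda^3)$.

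> **Algorithm 1: Fractional allocation**
>
> **Initialization.** Neighbors exchange their bids. Each seller sets $\pi_j^0=W$.
>
> **Adjustment phase.** For $l=0,\dots,T$:
> - Each buyer $i$ sends to her neighbors the least non-negative multiple $u_i^l$ of $\eta$ with $\sum_j\phi(w_{ij},u_i^l+\pi_j^l)\le\alpha_i$.
> - If $l<T$, each seller $j$ sends to her neighbors the least non-negative multiple $\pi_j^{l+1}$ of $\eta$ with $\sum_i\phi(w_{ij},u_i^l+\pi_j^{l+1})\le\beta_j\sigma(\pi_j^{l+1})$.
>
> **Assignment phase.** Buyer $i$ computes $y_{ij}=\phi(w_{ij},u_i^T+\pi_j^T)$. She rounds each $y_{ij}$ down or up to a multiple $x_{ij}$ of $h$, so that $\sum_jx_{ij}$ equals $\sum_jy_{ij}$ rounded up to a multiple of $h$. She selects the entries to round up in order of seller identifier.

**Proposition 1.** *The output $x$ of Algorithm 1 satisfies the demand and supply constraints and vanishes on inactive edges. Moreover:*

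1. *$\sum_{(i,j)} w_{ij}x_{ij}\ge(1-6\varepsilon)\mathrm{OPT}$.*
2. *Fix the inputs of all users except buyer $i$. There is a non-decreasing function $Z$ from $\{0,\dots,W\}$ to the multiples of $h$, with $Z(0)=0$, such that her input $(\alpha,t)$ gives $\sum_jx_{ij}=\min\{\alpha,Z(t)\}$. For fixed $t$, the whole vector $x$ is the same for all $\alpha\ge Z(t)$.*
3. *Fix the inputs of all users except seller $j$, and let $Y(\beta,t)=\sum_ix_{ij}$ when her input is $(\beta,t)$. If $\beta'\ge\beta$ and $t'\le t$, then $Y(\beta',t')\ge(1-6\chi)Y(\beta,t)$.*

The idea is that, without the grid, one iteration contracts distances in the maximum norm by a factor $1-\gamma$. Every edge therefore ends close to its equilibrium flow, however large the network is. The equilibrium is nearly optimal by duality, and monotone by conservation of flow. For a buyer whose demand does not bind, it is strictly monotone by more than the approximation error. The proof is in Appendix A.

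### 3.2 Rounding to Whole Units

We remove the $b$ fractional bits one at a time. Put

$$
q=\varepsilon/b,\qquad \rho=(1-q)^b\ge1-\varepsilon,\qquad r=\big\lceil q^{-1}\ln(2\Delta b/\delta)\big\rceil,\qquad R=4r^2+4 .
$$

> **Algorithm 2: Rounding**
>
> Set $f=x$. For $\theta=h,2h,\dots,1/2$, call an edge *odd* if $f_{ij}/\theta$ is odd, and run three phases.
>
> **Pairing phase.** Each seller pairs up her odd edges, leaving at most one unpaired. A pair $(i,j),(i',j)$ is a *link* between buyers $i$ and $i'$, and the seller tells each of them the other's identifier. Any two buyers group the links between them in twos, leaving at most one over. In each group, both buyers pair their own two edges, which forms a 4-cycle. Each buyer then pairs up her remaining odd edges, leaving at most one unpaired. All choices follow the order of identifiers.
>
> **Cutting phase.** Each buyer is independently *dropped* with probability $q$, and a dropped buyer dissolves her pairs. The remaining pairs chain the odd edges into edge-disjoint open or closed trails, called *segments*. A buyer is *blocked* if one of her edges lies in a segment with more than $R$ edges.
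>
> **Update phase.** Along each segment with at most $R$ edges, add $+\theta$ and $-\theta$ alternately, choosing between the two patterns by a fair coin. Then set $f$ to zero on all edges of dropped or blocked buyers.

**Proposition 2.** *Let $x$ consist of non-negative multiples of $h$ and satisfy the demand and supply constraints. Algorithm 2 takes $O(\varepsilon^{-2}\Lambda^5)$ rounds with messages of $O(\log n+\Lambda)$ bits. Its output is feasible for $\mathcal P_1$ and vanishes wherever $x$ does. For every edge $(i,j)$, every buyer $i$ and every integer $a\ge0$,*

$$
(1-\delta)\rho\,x_{ij}\le\mathbb E f_{ij}\le\rho\,x_{ij}, \tag{3}
$$

$$
(1-\delta)\rho\min\Big\{a,\sum_jx_{ij}\Big\}\le\mathbb E\min\Big\{a,\sum_jf_{ij}\Big\}\le\rho\min\Big\{a,\sum_jx_{ij}\Big\}. \tag{4}
$$

Once the 4-cycles are split off, a long trail must pass through many distinct buyers. One of them is very likely to be dropped, so blocking is rare. Inequality (4) says that ordering spare units gives a buyer almost no insurance against the rounding. The proof is in Appendix B. Note that Algorithm 2 depends on the declarations only through $x$.

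## 4 DISTRIBUTED PRICING MECHANISM

### 4.1 Random Entry

Let $\lambda=\varepsilon/W$ and $\kappa(\beta)=1-\varepsilon+\varepsilon\beta/Q$. A user who enters the market does so with her declared quantity. Her bid is drawn as follows, independently of all other users.

- A buyer declaring $(\hat\alpha,\hat v)$ enters *regularly*, with bid $\hat v$, with probability $1-\varepsilon$. For each $t\in\{0,\dots,\hat v-1\}$, she enters with bid $t$ with probability $\lambda$. Otherwise she stays out.
- A seller declaring $(\hat\beta,\hat c)$ enters *regularly*, with bid $\hat c$, with probability $\kappa(\hat\beta)(1-\varepsilon)$. For each $t\in\{\hat c+1,\dots,W\}$, she enters with bid $t$ with probability $\kappa(\hat\beta)\lambda$. Otherwise she stays out.

### 4.2 Price Correction Scheme

Define the correction $C(0)=0$ and $C(d)=(1-\varepsilon)/\lambda+d-1$ for $d\ge1$. A buyer or seller who entered with bid $t$ trades all her units at the price

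$$
p^B=\hat v-C(\hat v-t)\qquad\text{or}\qquad p^S=\hat c+C(t-\hat c), \tag{5}
$$

respectively. As in [10], the platform settles the difference between buying and selling prices. Each price depends only on the user's own declaration and coin. Corrections are rare but can be nearly $W/\varepsilon$, so $p^B$ can be negative. Section 6 shows how to avoid this with longer messages.

To analyze one user, fix the declarations and entry outcomes of all the others. For a buyer, let $A_\alpha(t)$ be the expected number of units she receives when she enters with $(\alpha,t)$. For a seller, let $G_\beta(t)$ be $\kappa(\beta)$ times the expected number of units she sells when she enters with $(\beta,t)$. The declarations $(\alpha,v)$ and $(\beta,c)$ then yield the expected amounts

$$
\bar A_\alpha(v)=(1-\varepsilon)A_\alpha(v)+\lambda\sum_{t<v}A_\alpha(t),\qquad \bar G_\beta(c)=(1-\varepsilon)G_\beta(c)+\lambda\sum_{t>c}G_\beta(t). \tag{6}
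$$

Here and below, bids in sums range over $\{0,\dots,W\}$.

**Lemma 1.** *The function $\bar A_\alpha$ is non-decreasing and $\bar G_\beta$ is non-increasing. The buyer's expected payment and the seller's expected receipts are*

$$
P^B_\alpha(v)=v\bar A_\alpha(v)-\sum_{s<v}\bar A_\alpha(s),\qquad P^S_\beta(c)=c\,\bar G_\beta(c)+\sum_{s>c}\bar G_\beta(s). \tag{7}
$$

The proof is in Appendix C. The lemma is exact: it concerns the allocation actually computed, with all its numerical and rounding errors.

## 5 ECONOMIC PROPERTIES OF THE MECHANISM

### 5.1 Incentive Compatibility

For a fixed declared quantity that does not exceed the true one, Lemma 1 gives the usual envelope argument for truthful bidding. A seller does not gain by withholding supply, because the factor $\kappa$ outweighs the error in Proposition 1(3). If a buyer overstates her demand, Proposition 1(2) leaves two cases. Either nothing changes, or at her declared value she receives at least $h$ extra fractional units. Their price outweighs the insurance that (4) allows.

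**Proposition 3.** *The mechanism satisfies (E1).*

The proof, which covers joint misreports of both parameters, is in Appendix D.

### 5.2 Individual Rationality and Budget Balance

**Proposition 4.** *The mechanism satisfies (E2). For every distribution of markets, there are subscription fees with which it satisfies (E3) and (E4).*

*Proof.* A truthful buyer receives at most $\alpha_i$ units, at a price of at most $v_i$. A truthful seller delivers at most $\beta_j$ units, at a price of at least $c_j$. This gives (E2).

Let $H_a\ge0$ be the expected utility of user $a$ per period, before fees. Let $\Gamma$ be the expected welfare and $D$ the platform's expected deficit before fees, so that $\sum_aH_a=\Gamma+D$. Entry never raises a value or lowers a cost, and only active edges trade. Hence $\Gamma\ge0$.

If $D\le0$, no fee is needed. Otherwise charge user $a$ the fee $DH_a/(\Gamma+D)$ per period. These fees sum to $D$, and each is at most $H_a$. They are fixed in advance and so do not affect (E1). ∎

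### 5.3 Proof of Theorem 1

Entry and pricing need no communication. Algorithm 1 takes $O(T)$ rounds, and its margins are multiples of $\eta$ in $[0,W]$. Together with Proposition 2, this gives part 1 and the feasibility claim of part 2. Propositions 3 and 4 give part 3.

For the welfare bound, let $\mathrm{OPT}'$ be the optimum for the users and bids that entered. Take an optimal solution of the true instance that uses only active edges. Restrict it to the edges whose two endpoints both entered regularly. Each edge is kept with probability at least $(1-\varepsilon)^3$, so $\mathbb E\,\mathrm{OPT}'\ge(1-3\varepsilon)\mathrm{OPT}$.

The true weight of an edge is at least its weight after entry. By Proposition 1(1) and (3), the expected welfare is therefore at least

$$
(1-\delta)\rho(1-6\varepsilon)(1-3\varepsilon)\mathrm{OPT}\ge(1-11\varepsilon)\mathrm{OPT}. \qquad ∎
$$

## 6 EXTENSION TO BOUNDED PRICES

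A platform may prefer ordinary unit prices to occasional large corrections. This is possible if messages may be long.

**Proposition 5.** *If the bound on message length is removed, the rest of Theorem 1 holds with unit prices that are deterministic functions of the network and the declarations, and that satisfy $0\le p^B\le\hat v$ and $\hat c\le p^S\le W$.*

*Proof.* The distribution of a user's amount and payment is determined by the network and declarations within $O(\varepsilon^{-2}\Lambda^5)$ hops. Her device collects this information. It sets her unit price to her expected payment (or receipts) under (5), divided by her expected amount. Both expectations are over all coins. If the expected amount is zero, she never trades and the device uses her declared bid.

The allocation and all expected payments are unchanged for every declaration profile. Thus the welfare bound, (E1), (E3) and (E4) are unaffected. By Lemma 1,

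$$
0\le P^B_\alpha(v)\le v\bar A_\alpha(v),\qquad c\,\bar G_\beta(c)\le P^S_\beta(c)\le W\bar G_\beta(c).
$$

Averaging over the other users' entry outcomes gives the price bounds, and these imply (E2). ∎

## 7 CONCLUSIONS

We have shown that the D2D market of [10] admits a double auction that is near-optimal and truthful in expectation, and whose number of rounds does not depend on the number of users. The mechanism handles private quantities as well as private values and costs, and it computes its prices without additional messages.

Our constants were chosen to simplify the proofs, and we have not evaluated the mechanism experimentally. We leave open whether similar guarantees hold with truthfulness for every outcome of the coins, or when devices may deviate from the protocol. The best possible power of $\log\Delta$ is also open.

## A PROOF OF PROPOSITION 1

The function $\phi$ is non-decreasing in $w$ and non-increasing in $s$. We use four further consequences of (1) and (2), where $1\le w\le W$.

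- **(F1)** For $0<s'\le s$, we have $\phi(w,s')\le(s/s')^k\phi(w,s)$. Hence, if $s,s'\ge a>0$, the two values differ by a factor of at most $e^{k|s-s'|/a}$. Also $\phi(w+1,s)\ge(1+1/W)\phi(w,s)$.
- **(F2)** If $\phi(w,s)\le Q$, then $s\ge(1-\varepsilon)w\ge1/2$. Otherwise we would have $\phi(w,s)>\tau e^{\varepsilon k}\ge Q$.
- **(F3)** Always $\phi(w,s)\ge\tau$. If $s\ge w$, then $\phi(w,s)\le2\tau W$.
- **(F4)** We have $\sigma(0)=0$ and $\sigma\le1-\varepsilon$, and $\sigma(\pi)\ge1-2\varepsilon$ for $\pi\ge\varepsilon$. For $0\le\pi\le\pi'\le W$,
$$\sigma(\pi')-\sigma(\pi)\ge\frac{\varepsilon(\pi'-\pi)}{L\max\{1,2\pi'\}}.$$
To see the last bound, use the term of (2) with the least $\ell\ge0$ such that $2^\ell\ge\pi'$.

### A.1 Contraction

Define the exact responses

$$
U_i(\pi)=\min\Big\{u\ge0:\sum_j\phi(w_{ij},u+\pi_j)\le\alpha_i\Big\},
$$

$$
\Pi_j(u)=\min\Big\{p\ge0:\sum_i\phi(w_{ij},u_i+p)\le\beta_j\sigma(p)\Big\}.
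$$

They lie in $[0,W]$, because a margin of $W$ gives total flow at most $2\tau W\Delta\le\varepsilon/2$ by (F3). Both are non-increasing in their vector argument and non-decreasing in the weights. Algorithm 1 applies these maps and rounds up to a multiple of $\eta$.

In A.1 and A.2 we also allow $\alpha_i=\infty$, which means $U_i\equiv0$. Vector inequalities are coordinatewise.

**Lemma 2.** *Let $d\ge0$. If $\pi'\ge\pi-d$, then $U(\pi')\le U(\pi)+d$. If $u'\ge u-d$, then $\Pi(u')\le\Pi(u)+(1-\gamma)d$.*

*Proof.* The first claim holds because the margin $U_i(\pi)+d$ satisfies buyer $i$'s constraint against $\pi'$.

For the second claim, subdividing the segment from $u$ to $u'$ lets us assume $d\le1/2$. Put $p=\Pi_j(u)$, $p'=p+(1-\gamma)d$ and $m=\max\{p,1/2\}$. We may assume $p'\le W$, since otherwise there is nothing to prove.

On each active edge at $j$, (F2) gives $u_i+p\ge m$. Also $u'_i+p'\ge u_i+p-\gamma d$. Since $k\gamma d/m\le1/2$, (F1) shows that the flow on this edge grows by a factor of at most

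$$
(1-\gamma d/m)^{-k}\le1+2k\gamma d/m.
$$

Therefore

$$
\sum_i\phi(w_{ij},u_i'+p')\le\beta_j\sigma(p)+\beta_j\frac{\varepsilon d}{8Lm}.
$$

We have $p'-p\ge d/2$ and $\max\{1,2p'\}\le4m$. By (F4), the right side is at most $\beta_j\sigma(p')$. Hence $\Pi_j(u')\le p'$. ∎

Thus $\Pi\circ U$ is a $(1-\gamma)$-contraction of $[0,W]^{\mathcal N}$ in the maximum norm. Let $\pi^*$ be its fixed point, and put

$$
u^*=U(\pi^*),\qquad s^*_{ij}=u_i^*+\pi_j^*,\qquad x^*_{ij}=\phi(w_{ij},s^*_{ij}).
$$

We call this the *equilibrium*. By continuity, a user with a positive margin meets her constraint with equality. A seller with zero margin does too, since $\sigma(0)=0$. Hence

$$
\sum_jx^*_{ij}=\min\Big\{\alpha_i,\sum_j\phi(w_{ij},\pi^*_j)\Big\},\qquad \sum_ix^*_{ij}=\beta_j\sigma(\pi_j^*). \tag{8}
$$

### A.2 Feasibility and Accuracy

We have $\pi^1\le\pi^0$. By induction, $\pi^l$ is non-increasing and $u^l$ is non-decreasing in $l$. In particular $u^T\ge u^{T-1}$, so

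$$
\sum_iy_{ij}\le\beta_j\sigma(\pi^T_j)\le(1-\varepsilon)\beta_j.
$$

Since $\Delta h\le\varepsilon$, the vector $x$ satisfies the supply constraints. It satisfies the demand constraints because $\sum_jy_{ij}\le\alpha_i$ and every integer is a multiple of $h$. It vanishes on inactive edges by (1).

Let $e_l=\|\pi^l-\pi^*\|_\infty$. Lemma 2 gives $\|u^l-u^*\|_\infty\le e_l+\eta$ and $e_{l+1}\le(1-\gamma)e_l+2\eta$. So $e_T\le We^{-\gamma T}+2\eta/\gamma$, and

$$
|u_i^T+\pi_j^T-s^*_{ij}|\le2We^{-\gamma T}+5\eta/\gamma\le\xi/(2k).
$$

On an active edge, both $y_{ij}$ and $x^*_{ij}$ are at most $Q$. By (F2), both margin sums are then at least $1/2$, and (F1) gives

$$
e^{-\xi}x^*_{ij}\le y_{ij}\le e^{\xi}x^*_{ij}. \tag{9}
$$

By (F3), $|x_{ij}-y_{ij}|\le h\le\chi y_{ij}$ on active edges. Since $\xi\le\chi$,

$$
(1-2\chi)x^*_{ij}\le x_{ij}\le(1+4\chi)x^*_{ij}. \tag{10}
$$

### A.3 Approximation Ratio

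Let $\tilde\pi_j=\pi^*_j$ if $\pi_j^*\ge\varepsilon$, and $\tilde\pi_j=0$ otherwise. On active edges, (F2) gives

$$
u_i^*+\tilde\pi_j\ge(1-\varepsilon)w_{ij}-\varepsilon\ge(1-2\varepsilon)w_{ij}.
$$

On inactive edges, $u_i^*+\tilde\pi_j\ge(1-2\varepsilon)w_{ij}$ holds trivially. A buyer with $u_i^*>0$ has equilibrium flow $\alpha_i$. A seller with $\tilde\pi_j>0$ has equilibrium flow at least $(1-2\varepsilon)\beta_j$. Weak duality now gives

$$
(1-2\varepsilon)\mathrm{OPT}\le\sum_i\alpha_iu_i^*+\sum_j\beta_j\tilde\pi_j\le\frac1{1-2\varepsilon}\sum_{(i,j)}x^*_{ij}s^*_{ij}.
$$

By König's edge-coloring theorem, the active edges split into $\Delta$ matchings. Each matching is feasible and has weight at least its size, so there are at most $\Delta\cdot\mathrm{OPT}$ active edges. An active edge with $s^*_{ij}>w_{ij}$ has $x^*_{ij}s^*_{ij}\le2\tau W\cdot2W=\varepsilon/\Delta$ by (F3). Therefore

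$$
\sum x^*_{ij}w_{ij}\ge\sum x^*_{ij}s^*_{ij}-\varepsilon\,\mathrm{OPT}\ge(1-5\varepsilon)\mathrm{OPT}.
$$

Together with (10), this proves part 1.

### A.4 Dependence on a Buyer's Demand

Run Algorithm 1 with input $(\infty,t)$ for buyer $i$, and call this the uncapped run. Put $z^l=\sum_j\phi(t-c_j,\pi_j^l)$, which is non-decreasing in $l$. Let $z(t)=z^T$, and let $Z(t)$ be $z(t)$ rounded up to a multiple of $h$. At bid $0$ the buyer has no active edge, so $Z(0)=0$. Now give her a finite integer demand $\alpha$.

Suppose $z(t)\le\alpha$, which is equivalent to $Z(t)\le\alpha$. By induction on $l$, she keeps $u_i^l=0$ and the run coincides with the uncapped run. The output $x$ is then independent of $\alpha$, and her total is $Z(t)$.

Suppose instead $z(t)>\alpha$. The two runs have the same seller margins up to the first $l$ with $z^l>\alpha$. At that point $u_i^l>0$, and hence $u_i^T>0$. By minimality, the margin $u_i^T-\eta$ violates her constraint. On her active edges, $u_i^T-\eta+\pi_j^T\ge1/4$ by (F2). So (F1) gives

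$$
\alpha\ge\sum_jy_{ij}>\alpha e^{-4k\eta}\ge\alpha-4k\eta Q>\alpha-h.
$$

Her total after the assignment phase is therefore exactly $\alpha$. In both cases it equals $\min\{\alpha,Z(t)\}$.

### A.5 Dependence on a Buyer's Value

To finish part 2, we show $z(t+1)\ge z(t)$ for $t<W$. We may assume that buyer $i$ has an active edge at bid $t$, since otherwise $z(t)=0$.

Compare the uncapped equilibria $(u,\pi)$ for bid $t$ and $(u',\pi')$ for bid $t+1$. Let $z^*(t)$ and $z^*(t+1)$ be her equilibrium totals. The map $U$ is the same in both markets, and the sellers' maps satisfy $\Pi'\ge\Pi$.

First, $\pi'\ge\pi$. Otherwise let $d=\max_j(\pi_j-\pi'_j)>0$. Lemma 2 gives $u'\le u+d$, and then

$$
\pi'=\Pi'(u')\ge\Pi(u')\ge\pi-(1-\gamma)d,
$$

which contradicts the definition of $d$.

By (8), every other buyer receives weakly less at bid $t+1$, and every seller sells weakly more. Total purchases equal total sales. Hence $z^*(t+1)-z^*(t)$ is at least the increase in any one seller's sales. There are two cases.

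- Some seller has $\pi_j'-\pi_j\ge1/(8kW)$. By (F4), her sales rise by at least $\varepsilon/(16kLW^2)=\gamma/W^2$.
- Every seller has $\pi_j'-\pi_j<1/(8kW)$. By (F1) and (F2), the flow on each edge of $i$ that is active at bid $t$ is multiplied by at least $(1+1/W)e^{-1/(4W)}\ge1+1/(2W)$. By (F3), her total rises by at least $\tau/(2W)$.

In both cases

$$
z^*(t+1)-z^*(t)\ge\gamma\tau/W\ge\gamma h/W.
$$

On the other hand, $z^*\le\Delta Q$, so (9) gives $|z-z^*|\le2\xi\Delta Q=\gamma h/(2W)$ at both bids. Thus $z(t+1)\ge z(t)$.

### A.6 Dependence on a Seller's Supply and Cost

Compare the equilibria $(u,\pi)$ and $(u',\pi')$ for the inputs $(\beta,t)$ and $(\beta',t')$ of seller $j$, where $\beta'\ge\beta$ and $t'\le t$. We claim that her equilibrium sales do not decrease. If $\pi_j'\ge\pi_j$, this follows from (8).

Suppose $\pi_j'<\pi_j$. We first show $\pi'\le\pi$. Otherwise $d=\max_{j'}(\pi'_{j'}-\pi_{j'})$ is positive and is attained at some $j'\ne j$. The weights have not decreased, so Lemma 2 gives

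$$
u'=U'(\pi')\ge U(\pi')\ge u-d.
$$

The map $\Pi_{j'}$ is unchanged, so $\pi'_{j'}\le\pi_{j'}+(1-\gamma)d$. This is a contradiction.

By (8), every buyer now receives weakly more and every other seller sells weakly less. Conservation of flow proves the claim. Finally, (10) gives

$$
Y(\beta',t')\ge\frac{1-2\chi}{1+4\chi}\,Y(\beta,t)\ge(1-6\chi)Y(\beta,t),
$$

which is part 3. ∎

## B PROOF OF PROPOSITION 2

### B.1 Feasibility and Complexity

Assume that all entries of $f$ are multiples of $\theta$ at the start of an iteration. Closed segments have even length because the graph is bipartite, so the alternating patterns exist. Every odd edge either changes by $\pm\theta$ or is set to zero, since the buyer of any edge in a long segment is blocked. All entries thus become non-negative multiples of $2\theta$, and zero entries stay zero. The final vector is integral.

Setting an odd edge to zero lowers it by at least $\theta$. So the sum over a pair of edges at a user never increases. A user's total can increase only through her one unpaired odd edge, and then by at most $\theta$. In that case her total was an odd multiple of $\theta$, and hence at least $\theta$ below her integer capacity. All constraints are preserved.

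Pairing takes $O(1)$ rounds. The buyer of each odd edge creates a record with the identifiers of its endpoints and a fresh random bit. Records are forwarded along the segment in both directions for $R+1$ hops. Segments are edge-disjoint, so each edge carries one record per direction per round.

Both endpoints of an edge then know whether its segment has more than $R$ edges. If it does not, they know the whole segment and use the bit of its first edge in identifier order to select the pattern. The total number of rounds is $O(bR)$. Since $b=O(\Lambda)$ and $r=O(\Lambda^2/\varepsilon)$, this is $O(\varepsilon^{-2}\Lambda^5)$.

### B.2 Probability of Blocking

Fix the state at the start of an iteration. This determines the pairing and its trails before cutting. Condition on buyer $i$ not being dropped.

Suppose an edge $e$ of $i$ lies in a segment with at least $R+1=4r^2+5$ edges. Then, in one of the two directions along its trail, the $2r^2+3$ consecutive edges starting with $e$ all lie in this segment. Their interior vertices include $r^2+1$ occurrences of buyers, joined by $r^2$ links. None of these buyers is dropped.

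Outside the 4-cycles, at most one link joins any two buyers. The $r^2$ links therefore involve at least $r+1$ distinct buyers, of whom at least $r$ differ from $i$. A union bound over the edge $e$ and the direction shows that $i$ is blocked with conditional probability at most

$$
2\Delta(1-q)^r\le\delta/b.
$$

So she is neither dropped nor blocked with probability between $(1-q)(1-\delta/b)$ and $1-q$.

### B.3 Expected Amounts

Let $\Psi$ denote either $f_{ij}$ or $\min\{a,\sum_jf_{ij}\}$. Condition on the state and on all drop decisions of the iteration. If buyer $i$ is dropped or blocked, $\Psi$ becomes zero.

Otherwise each of her odd edges changes by $\pm\theta$ with equal probability. Her total either stays fixed, or is an odd multiple of $\theta$ and changes by $\pm\theta$ with equal probability. In the latter case both outcomes lie in the same closed interval between consecutive integers, on which $\min\{a,\cdot\}$ is affine. Thus the conditional expectation of $\Psi$ is unchanged.

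By B.2, each iteration multiplies $\mathbb E\Psi$ by a factor between $(1-q)(1-\delta/b)$ and $1-q$. There are $b$ iterations, and $(1-\delta/b)^b\ge1-\delta$. This gives (3) and (4). ∎

## C PROOF OF LEMMA 1

By Proposition 1(2) and (3),

$$
(1-\delta)\rho\min\{\alpha,Z(t)\}\le A_\alpha(t)\le\rho\min\{\alpha,Z(t)\}. \tag{11}
$$

Since $Z$ is non-decreasing, $A_\alpha(v+1)\ge(1-\delta)A_\alpha(v)$. Using $\delta\le\lambda$,

$$
\bar A_\alpha(v+1)-\bar A_\alpha(v)=(1-\varepsilon)\big(A_\alpha(v+1)-A_\alpha(v)\big)+\lambda A_\alpha(v)\ge0 .
$$

For a seller, Proposition 1(3), inequality (3) and $\delta\le\chi$ give

$$
\frac{G_{\beta'}(t')}{\kappa(\beta')}\ge(1-7\chi)\frac{G_\beta(t)}{\kappa(\beta)}\qquad\text{for }\beta'\ge\beta,\ t'\le t. \tag{12}
$$

Since $7\chi\le\lambda$,

$$
\bar G_\beta(c-1)-\bar G_\beta(c)=(1-\varepsilon)\big(G_\beta(c-1)-G_\beta(c)\big)+\lambda G_\beta(c)\ge0 .
$$

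By (5), the expected total correction of a buyer declaring $(\alpha,v)$ is

$$
\sum_{t<v}\lambda\, C(v-t)A_\alpha(t)=\sum_{t<v}\big(1-\varepsilon+\lambda(v-t-1)\big)A_\alpha(t)=\sum_{s<v}\bar A_\alpha(s).
$$

The last equality follows from (6) by exchanging the order of summation. For a seller declaring $(\beta,c)$, the expected total correction is likewise

$$
\sum_{t>c}\big(1-\varepsilon+\lambda(t-c-1)\big)G_\beta(t)=\sum_{s>c}\bar G_\beta(s).
$$

This proves (7). ∎

## D PROOF OF PROPOSITION 3

We prove the claim with the declarations and entry outcomes of all other users fixed. Averaging over those outcomes then gives (E1).

### D.1 Buyers Who Do Not Overstate Demand

Let the true type be $(\alpha,v)$ and the declaration be $(\hat\alpha,\hat v)$, with $\hat\alpha\le\alpha$. The buyer uses every unit she receives. By (7), her expected utility is

$$
(v-\hat v)\bar A_{\hat\alpha}(\hat v)+\sum_{s<\hat v}\bar A_{\hat\alpha}(s)\ \le\ \sum_{s<v}\bar A_{\hat\alpha}(s).
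$$

The inequality holds because $\bar A_{\hat\alpha}$ is non-decreasing. Truthful reporting gives exactly $\sum_{s<v}\bar A_\alpha(s)$. By (6), it suffices to show $A_{\hat\alpha}(t)\le A_\alpha(t)$ for all $t$ when $\hat\alpha<\alpha$.

If $Z(t)\le\hat\alpha$, both inputs produce the same vector $x$, so equality holds. Otherwise $\min\{\alpha,Z(t)\}\ge\hat\alpha+h$, and (11) gives

$$
A_\alpha(t)\ge\rho(\hat\alpha+h)-\delta Q\ge\rho\hat\alpha\ge A_{\hat\alpha}(t).
$$

### D.2 Buyers Who Overstate Demand

Now let $\hat\alpha>\alpha$. By D.1, it suffices to show that declaring $(\hat\alpha,\hat v)$ is no better than declaring $(\alpha,\hat v)$.

Suppose $Z(\hat v)\le\alpha$. Then $Z(t)\le\alpha$ for every bid $t\le\hat v$ with which she may enter. Both declarations give the same vector $x$ for each such $t$. Her entry probabilities and unit prices do not depend on her declared demand, so the expected utilities are equal.

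Suppose instead $Z(\hat v)\ge\alpha+h$, which implies $\hat v\ge1$. We compare values first. Apply (4) with $a=\alpha$. Under either declaration, the expected number of useful units at entry bid $t$ lies in

$$
\big[\rho\min\{\alpha,Z(t)\}-\delta Q,\ \ \rho\min\{\alpha,Z(t)\}\big].
$$

Overstating therefore raises her expected value by at most $W\delta Q=h/6$.

Next we compare payments. Put

$$
F(t)=\rho\big(\min\{\hat\alpha,Z(t)\}-\min\{\alpha,Z(t)\}\big),\qquad \bar F(s)=(1-\varepsilon)F(s)+\lambda\sum_{t<s}F(t).
$$

Both functions are non-negative and non-decreasing. Moreover $\bar F(0)=0$ and $\bar F(\hat v)\ge(1-\varepsilon)\rho h\ge h/2$. The weights in (6) sum to at most one, so (11) gives

$$
\big|\bar A_{\hat\alpha}(s)-\bar A_\alpha(s)-\bar F(s)\big|\le\delta Q\qquad\text{for all }s.
$$

By (7), $P^B_\alpha(\hat v)=\sum_{s<\hat v}\big(\bar A_\alpha(\hat v)-\bar A_\alpha(s)\big)$, and likewise for $\hat\alpha$. Keeping only the term $s=0$ of the sum below, we obtain

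$$
P^B_{\hat\alpha}(\hat v)-P^B_\alpha(\hat v)\ge\sum_{s<\hat v}\big(\bar F(\hat v)-\bar F(s)\big)-2W\delta Q\ge\frac h2-\frac h3=\frac h6 .
$$

The extra payment is at least the extra value, so overstating does not help.

### D.3 Sellers

Let the true type be $(\beta,c)$ and the declaration be $(\hat\beta,\hat c)$, with $\hat\beta\le\beta$. By Lemma 1, the expected utility is

$$
(\hat c-c)\bar G_{\hat\beta}(\hat c)+\sum_{s>\hat c}\bar G_{\hat\beta}(s)\ \le\ \sum_{s>c}\bar G_{\hat\beta}(s).
$$

Truthful reporting gives exactly $\sum_{s>c}\bar G_\beta(s)$. This settles the case $\hat\beta=\beta$.

If $\hat\beta<\beta$, then $\kappa(\beta)/\kappa(\hat\beta)\ge1+\varepsilon/Q$. Since $7\chi\le\varepsilon/(2Q)$, inequality (12) gives

$$
G_\beta(t)\ge\Big(1+\frac\varepsilon Q\Big)\Big(1-\frac{\varepsilon}{2Q}\Big)G_{\hat\beta}(t)\ge G_{\hat\beta}(t)\qquad\text{for all }t.
$$

Hence $\bar G_\beta\ge\bar G_{\hat\beta}$ by (6), and truthful reporting is optimal. ∎
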